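# Sharp Thresholds for Haar Tomography of Matrix Product Density Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qin, Jameson, Gong, Wakin and Zhu proposed to reconstruct a matrix product operator (MPO) state by measuring it in Haar random bases and fitting the outcomes by least squares. Their bound on the number of copies is cubic in the number $n$ of qudits, up to logarithms. Later work reduced it to order $n\log n$. It has remained unclear how many copies such an experiment needs and whether least squares uses them optimally.

We determine the leading constant for two classes of random states with independent cores, when the local dimension $d$ and the bond dimension are fixed and $n\to\infty$. For a random pure state of bond dimension $\chi$, the threshold is $(d-1)\chi^2n\ln n/(1-\gamma)$ copies, where $\gamma$ is Euler's constant. A fixed factor below it, the data are indistinguishable from those of the maximally mixed state. A fixed factor above it, maximum likelihood has fidelity tending to one. Least squares over the same family has a threshold about 38% higher. For a mixed state $\rho$ of bond dimension $r$ emitted by random channels, the threshold is $(d^2-1)r^2n\ln n/\operatorname{tr}\rho^2$. This is exponentially large, and least squares attains it. All three thresholds are independent of the number of bases, which may be one.

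## I. Introduction

Quantum processors now hold far more qubits than unstructured quantum state tomography (QST) can handle. For a chain of $n$ qudits of dimension $d$, a common remedy is to model the density matrix as an MPO of bond dimension $r$. The model has $O(nd^2r^2)$ parameters, and one hopes that a comparable number of state copies determines it.

Qin, Jameson, Gong, Wakin and Zhu [1] studied the following protocol. Draw $Q$ Haar random bases, measure $M$ copies in each, and minimize the squared difference between predicted and observed frequencies over MPOs. Their Theorem 5 gives Frobenius error $\epsilon$ when $Q\gtrsim nd^2r^2\log n$ and
$$QM\gtrsim nd^2r^2\log n\,(\log Q+n\log d)^2/\epsilon^2 .$$
They conjectured that $Q=1$ suffices and that the number of copies can be brought closer to the number of parameters.

Later work obtained $O(nd^2r^2\log n/\epsilon^2)$ copies, for single-shot Haar measurements of qubits [2] and for spherical designs of high order [3]. The latter paper also gives a Cramér–Rao bound for unbiased estimators that is linear in $n$. An exponential lower bound for nonadaptive measurements is known for a specially constructed full-rank MPO family [4]. These results do not locate the point at which Haar data begin to reveal a typical state.

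> **Question:** Exactly how many copies does Haar tomography of a matrix product state or density operator need, and does least squares reach this limit?

### A. Main results

We answer the question to leading order for random states with independent cores. Throughout, $d$ and the bond dimension are fixed and $n\to\infty$.

*Our first contribution, in Section III, is the leading constant in the metric entropy of matrix product vectors.* A net of such vectors has $e^{(1+o(1))H}$ points, where $H$ is $\frac12\ln n$ times the number of real parameters. Only $e^{o(H)}$ of these points have appreciable overlap with a typical state. We also prove the single-basis embedding conjecture of [1] for fixed $d$ and $r$.

*Our second contribution, in Section IV, is a set of matching lower and upper bounds on the number of copies.*

**Theorem 1** (informal version of Theorems 4 and 5). *Let the $N=QM\le d^{2n}$ copies be divided equally among any number of Haar bases. For the random states of Section II-C, the normalized overlap between estimate and truth tends to $0$ when $N$ is a fixed factor below the following threshold. It tends to $1$ when $N$ is a fixed factor above it.*

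| State | Estimator | Threshold |
|---|---|---|
| Pure, bond dimension $\chi$ | Best possible, attained by maximum likelihood | $(d-1)\chi^2n\ln n/(1-\gamma)$ |
| Pure, bond dimension $\chi$ | Least squares over such states | $(d-1)\chi^2n\ln n/(1-\ln2)$ |
| Mixed, bond dimension $r$ | Best possible, attained by least squares | $(d^2-1)r^2n\ln n/\operatorname{tr}\rho^2$ |

Thus no analysis or estimator can remove the factor $\ln n$ from the Haar protocol. On pure states, changing the loss lowers the constant from $1/(1-\ln2)\approx3.26$ to $1/(1-\gamma)\approx2.37$, and no further. On the mixed ensemble, the estimator of [1] already has the optimal threshold. Corollary 1 converts these results into worst-case lower bounds in the Frobenius norm.

### B. Related work involving sharp thresholds and random tensors

A jump from no recovery to full recovery is called an all-or-nothing transition. Such transitions are known in sparse regression [5] and in Gaussian additive models with nearly orthogonal discrete priors [6]. The latter work is the closest statistical precedent. Our lower bounds use the truncated second moment method of those papers, which is related to channel resolvability [7]. The new ingredients are the overlap estimates for matrix product ensembles and the treatment of dependent outcomes from one basis.

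The constant $1-\gamma$ is the limiting subentropy of the maximally mixed state [8]. For product vectors, the scale $(d-1)n\ln n$ appears in the upper bound of [9] on the injective norm of a Gaussian tensor. Our nets quantize the successive projections of the tensor train SVD [10]. That one random basis separates a fixed pair of states, under a rank restriction, goes back to [11].

### C. Notation

We write $D=d^n$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, while $\|\cdot\|_F$ and $\|\cdot\|_1$ are the Frobenius and trace norms. The *overlap* of two vectors is
$$F(x,y)=\frac{|\langle x,y\rangle|^2}{\|x\|^2\|y\|^2},$$
with $F=0$ if either vanishes. For matrices we use the Frobenius inner product in this formula. Constants $c,C>0$ may depend on every fixed parameter, but not on $n$, $Q$ or $M$. "With high probability" means with probability tending to one.

## II. Basic Concepts for Haar Tomography

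### A. Measurements and losses

Let $\phi_{i,1},\dots,\phi_{i,D}$ be the columns of independent Haar unitaries $U_i$, $i\le Q$. Measuring $\rho$ in basis $i$ returns $k$ with probability $\phi_{i,k}^\dagger\rho\phi_{i,k}$. Each basis is used $M$ times, and $v_1,\dots,v_N$ denote the observed columns.

The data consist of the bases and the outcomes. Their law is $P_\rho$, and $P_0$ is their law for $\rho=\mathbf I/D$. For Hermitian $X$ and a function $h$, put
$$w_X(\phi)=D\phi^\dagger X\phi,\qquad z_X=w_X-\operatorname{tr}X,\qquad \operatorname{Av}h=\frac1{QD}\sum_{i,k}h(\phi_{i,k}).$$
Then $\operatorname{Av}z_X=0$. Given the bases, the $v_j$ are independent and $\frac1N\sum_jh(v_j)$ has mean $\operatorname{Av}(w_\rho h)$. The likelihood ratio is
$$L_\rho=\frac{dP_\rho}{dP_0}=\prod_{j\le N}w_\rho(v_j).$$
With observed frequencies $\hat p_{i,k}$, the least squares loss of [1], multiplied by $D/Q$, is
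$$\mathcal R(X)=\frac DQ\sum_{i,k}\big(\phi_{i,k}^\dagger X\phi_{i,k}-\hat p_{i,k}\big)^2=\operatorname{Av}w_X^2-\frac2N\sum_jw_X(v_j)+\text{const}.\tag{1}$$

### B. Matrix product states and operators

Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$, and let $q\ge2$. The *unfolding at cut $\ell$* of $x\in(\mathbb K^q)^{\otimes n}$ is its reshaping into a $q^\ell\times q^{n-\ell}$ matrix. Its column space is the *left support* at that cut. Let $\mathbb T_s$ be the set of vectors whose unfoldings all have rank at most $s$, and put
$$\kappa=(q-1)s^2\dim_{\mathbb R}\mathbb K,\qquad H=\tfrac12\kappa\,n\ln n .$$
Here $\kappa$ is the real dimension of the Grassmannian of $s$-planes in $\mathbb K^{qs}$. We use two cases.

- Matrix product states (MPSs) have $(\mathbb K,q,s)=(\mathbb C,d,\chi)$, so $H=(d-1)\chi^2n\ln n$.
- Hermitian MPOs, expanded in an orthonormal Hermitian basis at each site, have $(\mathbb K,q,s)=(\mathbb R,d^2,r)$, so $H=\frac12(d^2-1)r^2n\ln n$. We denote this set by $\mathbb X_r$.

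### C. Random states

**Definition 1.** A *random chain* is a vector
$$x(i_1,\dots,i_n)=b_L^\top A_1^{i_1}\cdots A_n^{i_n}b_R$$
with fixed nonzero $b_L,b_R\in\mathbb K^s$. The cores $A_\ell\in\mathbb K^{qs\times s}$, obtained by stacking $A_\ell^1,\dots,A_\ell^q$, are i.i.d. with a law independent of $n$. They have rank $s$ almost surely, and $\operatorname{range}(A_\ell)$ has a density $p$ with respect to the uniform measure on the Grassmannian. We write $\pi$ for the law of the chain.

A *random MPS* is a normalized complex random chain. Independent complex Gaussian entries and Haar random isometries both qualify.

A *random matrix product density operator* (MPDO) is generated by a memory. The memory is either a classical register with $r$ values or a quantum system of dimension $\sqrt r$. Channels from the memory to the memory and one qudit form a convex body. Draw $n$ channels independently from a fixed density on this body, for example the uniform one. Starting from a fixed memory state, use them to emit qudits $n,n-1,\dots,1$, and then discard the memory.

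The resulting state lies in $\mathbb X_r$. Appendix E shows that it is a real random chain and that $\operatorname{tr}\rho^2\le e^{-cn}$ with high probability.

## III. Metric Entropy and Stable Embeddings

### A. Metric entropy of matrix product vectors

The nets in [1] resolve every entry of every core to accuracy about $1/n$. To obtain the right constant, we quantize only the range of each core. The resulting errors are orthogonal, so accuracy about $1/\sqrt n$ suffices. The harder direction is that a vector with even a tiny overlap with a typical chain must reproduce almost every range to nearly this accuracy.

**Theorem 2.** *For a random chain there are a set $\mathcal G$ of realizations with $\pi(\mathcal G)\to1$ and a set $\mathcal N$ of unit vectors in $\mathbb T_s$ with the following properties.*

1. *$|\mathcal N|\le e^{(1+o(1))H}$, and every unit vector in $\mathbb T_s$ is within $2/\ln n$ of a unimodular multiple of a point of $\mathcal N$.*
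2. *Uniformly over $x\in\mathcal G$, at most $e^{o(H)}$ points $u\in\mathcal N$ satisfy $F(x,u)\ge1/\ln n$.*
3. *For fixed $a\in(0,1)$, uniformly over all vectors $\xi$,*
$$\pi\{x\in\mathcal G:F(\xi,x)\ge e^{-n^a}\}\le e^{-(1-a-o(1))H}.$$

The proof is in Appendix A. We call the members of $\mathcal G$ *regular*.

### B. Stable embedding with a single basis

**Theorem 3.** *Fix $d,r$, let $n$ be large, and let $1\le Q\le D^2$. With probability at least $1-e^{-n^2}$, every $X\in\mathbb X_r$ satisfies*
$$\max_{i,k}|z_X(\phi_{i,k})|\le2n^3\|X\|_F,\qquad\Big|\operatorname{Av}z_X^2-\|X\|_F^2+\frac{(\operatorname{tr}X)^2}D\Big|\le D^{-1/5}\|X\|_F^2 .$$

The proof is in Appendix B. Since $\operatorname{Av}w_X^2=\operatorname{Av}z_X^2+(\operatorname{tr}X)^2$, we obtain
$$\frac DQ\sum_{i,k}(\phi_{i,k}^\dagger X\phi_{i,k})^2=\operatorname{Av}w_X^2\ge(1-D^{-1/5})\|X\|_F^2.\tag{2}$$
For $Q=1$ this is the embedding conjectured after Theorem 4 of [1].

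We do not use the modified small ball inequality [1, Lemma 2], which cannot hold as stated. It assigns one random sign to each basis, so for complete bases its width term vanishes on traceless matrices. It would then make a bounded number of bases injective on all traceless Hermitian matrices, contrary to a dimension count.

## IV. Sharp Thresholds with Empirical Measurements

### A. Challenge: ruling out every estimator

A heuristic count predicts the thresholds. One outcome carries $\mathbb E[w_\rho\ln w_\rho]$ nats, where the expectation is over a uniform unit vector. This tends to $1-\gamma$ for a pure state and is about $\frac12\operatorname{tr}\rho^2$ for our mixed states. Identifying a state takes $H$ nats.

To show that fewer outcomes reveal nothing, we use the following criterion, proved in Appendix C.

**Lemma 1.** *Assign a state $\rho_x$ to each chain $x$, and write $L_x=L_{\rho_x}$. Draw $x$ from $\pi$ conditioned on a set $\mathcal B\subset\mathcal G$ with $\pi(\mathcal B)\ge e^{-n}$. Fix $a\in(0,1/2)$. Suppose there are events $\mathcal E_x$ such that, uniformly over $x,y\in\mathcal B$:*

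- *$P_{\rho_x}(\mathcal E_x)\to1$, and $L_x\le e^{(1-2a)H}$ on $\mathcal E_x$;*
- *$\mathbb E_0[L_xL_y\mathbf 1_{\mathcal E_x\cap\mathcal E_y}]\le1+o(1)$ whenever $F(x,y)<e^{-n^a}$.*

*Then the law of the data is within $o(1)$ of $P_0$ in total variation. Moreover, every estimator $\hat x$ satisfies $F(\hat x,x)<e^{-n^a}$ with high probability.*

### B. Matrix product states

We allow a known amount of white noise. Fix $\lambda\in(0,1]$, and for a unit vector $u$ put
$$\rho_u=\lambda uu^\dagger+(1-\lambda)\mathbf I/D.$$
With $f(t)=1-\lambda+\lambda t$, define
$$\mathcal I(\lambda)=\int_0^\infty f(t)\ln f(t)\,e^{-t}dt,\qquad\mathcal J(\lambda)=\lambda-\ln(1+\lambda).$$
Thus $\mathcal I(1)=1-\gamma$ and $\mathcal J(1)=1-\ln2$. Let $\hat u_{\rm ML}$ maximize $L_{\rho_u}$ and let $\hat u_{\rm LS}$ minimize $\mathcal R(\rho_u)$, both over unit $u\in\mathbb T_\chi$.

**Theorem 4.** *Fix $d\ge2$, $\chi\ge1$ and $\lambda\in(0,1]$. Let $\psi$ be a random MPS. Measure $\rho_\psi$ with any $Q,M$ such that*
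$$\frac{QM}{(d-1)\chi^2n\ln n}\to\alpha<\infty .$$

1. *If $\alpha\mathcal I(\lambda)<1$, the law of the data is within $o(1)$ of $P_0$ in total variation. For some $a>0$, every estimator $\hat u$ has $F(\hat u,\psi)<e^{-n^a}$ with high probability.*
2. *If $\alpha\mathcal I(\lambda)>1$, then $F(\hat u_{\rm ML},\psi)\to1$ in probability. If $\psi$ is instead an arbitrary unit vector in $\mathbb T_\chi$, then $F(\hat u_{\rm ML},\psi)\ge\frac12(\mathcal I(\lambda)-1/\alpha)$ with high probability.*
3. *In probability, $F(\hat u_{\rm LS},\psi)\to1$ if $\alpha\mathcal J(\lambda)>1$, and $F(\hat u_{\rm LS},\psi)\to0$ if $0<\alpha\mathcal J(\lambda)<1$.*

The proof is in Appendix D. For pure states and $2.37\le\alpha\le3.25$, the data determine the state, yet the global least squares minimizer is asymptotically orthogonal to it.

### C. Matrix product density operators

For a state $\rho\in\mathbb X_r$, define
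$$N^\star(\rho)=\frac{(d^2-1)r^2\,n\ln n}{\operatorname{tr}\rho^2}.$$
Let $\hat\rho_{\rm LS}$ be any minimizer of $\mathcal R$ over $\mathbb X_r$, with or without the constraints of positivity and unit trace. These are the two least squares estimators of [1].

**Theorem 5.** *Fix $d\ge2$, $r\ge1$ and $\delta\in(0,1)$. Let $\rho$ be a random MPDO, and take any $Q,M$ with $N=QM\le D^2$.*

1. *For every estimator $\hat\rho$,*
$$\mathbb P\big(N\le(1-\delta)N^\star(\rho)\ \text{ and }\ F(\hat\rho,\rho)\ge e^{-n^{\delta/4}}\big)\to0.$$
*If the event $N\le(1-\delta)N^\star(\rho)$ has probability bounded away from zero, the law of the data conditioned on it is within $o(1)$ of $P_0$ in total variation.*
2. *For every fixed $\tau>0$,*
$$\mathbb P\big(N\ge(1+\delta)N^\star(\rho)\ \text{ and }\ \|\hat\rho_{\rm LS}-\rho\|_F>\tau\|\rho\|_F\big)\to0 .$$
3. *If $\rho\in\mathbb X_r$ is instead an arbitrary state with $\operatorname{tr}\rho^2\le n^{-7}$, and $N\ge(1+\delta)N^\star(\rho)$, then $\sqrt{F(\hat\rho_{\rm LS},\rho)}\ge1-(1+\delta)^{-1/2}-o(1)$ with high probability.*

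The proof is in Appendix E. The range $N\le D^2$ contains the threshold, since $\operatorname{tr}\rho^2\ge1/D$.

The purity is exponentially small, so polynomially many Haar measurements cannot distinguish a random MPDO from $\mathbf I/D$. This is consistent with [1], because $\mathbf I/D$ already approximates such a state to any constant Frobenius error.

**Corollary 1.** *Fix $d$ and $r$. Suppose an estimator based on Haar data has Frobenius error at most $\epsilon$ with probability at least $1/2$, for every state in $\mathbb X_r$.*

1. *If $r\ge2$ and $\epsilon\in(0,1)$ is fixed, then*
$$QM\ge(1-o(1))\,\frac{(d-1)\lfloor\sqrt{r-1}\rfloor^2\,n\ln n}{\mathcal I(\epsilon)},\qquad\text{where }\mathcal I(\epsilon)\le\epsilon^2.$$
2. *For every $r\ge1$ there is an exponentially small sequence $\epsilon=\epsilon_n$ for which*
$$QM\ge(1-o(1))\,\frac{(d^2-1)r^2\,n\ln n}{\epsilon^2}.$$

The proof is in Appendix F. By the second part, among Haar guarantees of the form $C(n,d,r)/\epsilon^2$ valid for all $\epsilon$, the order $nd^2r^2\log n$ cannot be improved as $n\to\infty$.

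## V. Discussion and Conclusion

For the two ensembles studied here, the number of copies that Haar tomography needs equals the metric entropy divided by the information in one outcome. Several questions remain.

**Finite systems.** We give no convergence rate, and the error terms in our proofs decay slowly. The theorems do not predict the small-system experiments of [1], which also use real bases and a warm start. Bond dimensions that grow with $n$ are not covered.

**Worst-case accuracy.** Above the optimal thresholds we prove full recovery for typical states, but only positive overlap for arbitrary ones. The exact worst-case constant at a prescribed error remains open.

**Other measurements.** The lower bounds are specific to Haar bases. For example, single-qudit measurements learn a pure product state to constant fidelity from $O(n)$ copies.

**Computation.** Our estimators are global optimizers of nonconvex problems. We do not know whether an efficient algorithm reaches any of the thresholds.

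## Appendix A. Proof of Theorem 2

We compare subspaces in the gap metric $\|P_V-P_{V'}\|$, where $P_V$ is the orthogonal projection onto $V$. For subspaces of equal dimension it equals $\|(\mathbf I-P_V)P_{V'}\|$.

On a fixed Grassmannian of real dimension $\kappa'\le\kappa$, a ball of radius $t\le1$ has uniform measure between $ct^{\kappa'}$ and $Ct^{\kappa'}$. Hence a $\zeta$-separated set has at most $(C/\zeta)^\kappa$ points. At most $C(1+t/\zeta)^\kappa$ of them lie in any set of diameter $t$.

### A. Nets built from flags

A *flag* is a sequence of subspaces $V_0=\mathbb K$, $V_\ell\subset V_{\ell-1}\otimes\mathbb K^q$, with $\dim V_\ell\le s$. The projections $\Pi_\ell=P_{V_\ell}\otimes\mathbf I$ on $(\mathbb K^q)^{\otimes n}$ decrease with $\ell$.

**Lemma 2.** *For $0<\zeta<1$ there is a set $\mathcal N_\zeta$ of at most $(C/\zeta)^{\kappa n}$ unit vectors in $\mathbb T_s$ such that:*

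- *(a) every unit $y\in\mathbb T_s$ is within $2\zeta\sqrt n$ of a unimodular multiple of a point of $\mathcal N_\zeta$;*
- *(b) for $\zeta=1/(2n)$, the supremum of any seminorm over unit vectors of $\mathbb T_s$ is at most twice its maximum over $\mathcal N_\zeta$.*

*Proof.* Put $s_\ell=\min(s,q^\ell)$ for $\ell<n$, and $s_n=1$. Given $V_{\ell-1}$, let $V_\ell$ range over a maximal $\zeta$-separated set of $s_\ell$-planes in $V_{\ell-1}\otimes\mathbb K^q$. Each of these Grassmannians has real dimension at most $\kappa$. For each resulting flag, put one unit vector spanning $V_n$ into $\mathcal N_\zeta$. It lies in $\mathbb T_s$ because its left supports lie in the $V_\ell$.

Given $y$, choose a flag inductively. The left support of $\Pi_{\ell-1}y$ at cut $\ell$ lies in $V_{\ell-1}\otimes\mathbb K^q$ and has dimension at most $s_\ell$. Enlarge it to an $s_\ell$-plane, and choose $V_\ell$ within $\zeta$ of that plane.

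The vectors $e_\ell=(\Pi_{\ell-1}-\Pi_\ell)y$ are orthogonal and have norm at most $\zeta$. They also lie in $\mathbb T_s$. Indeed, at a cut $k<\ell$ their left support lies in $V_k$. At a cut $k\ge\ell$ they arise from $y$ by an operator on the left factor.

Thus $y=cu+\sum_\ell e_\ell$ with $u\in\mathcal N_\zeta$ and $|c|\le1$. Orthogonality gives $1-|c|\le\|y-cu\|\le\zeta\sqrt n$, which proves (a). For (b), the triangle inequality bounds the supremum by the maximum over $\mathcal N_\zeta$ plus $n\zeta$ times the supremum. ∎

Taking $\mathcal N=\mathcal N_\zeta$ with $\zeta=1/(\sqrt n\ln n)$ proves part 1.

### B. Regular chains

Put $m=s^2$. To $m$ consecutive cores associate the *block map*
$$\Gamma(B)=\big(\operatorname{tr}(BA_{k+1}^{i_1}\cdots A_{k+m}^{i_m})\big)_{i_1,\dots,i_m},\qquad B\in\mathbb K^{s\times s}.$$
We first show that it is almost surely injective, which is the injectivity condition of [12].

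Let $\mathcal W_0=\operatorname{span}(\mathbf I)$ and $\mathcal W_j=\sum_i\mathcal W_{j-1}A_j^i$. By Definition 1, $A_j^1$ is almost surely invertible. The matrix $B_j=A_j^2(A_j^1)^{-1}$ has a density, being part of the affine coordinates of $\operatorname{range}(A_j)$. Moreover,
$$\dim\mathcal W_j\ge\dim(\mathcal W_{j-1}+\mathcal W_{j-1}B_j).$$
The space $\mathcal W_{j-1}$ contains an invertible matrix. If it is a proper subspace, then so is $\{B:\mathcal W_{j-1}B\subset\mathcal W_{j-1}\}$, and $B_j$ almost surely avoids the latter. So the dimension increases until it reaches $s^2$. This proves injectivity, and also that $x\ne0$ almost surely for $n\ge m$.

Call a cut $\ell$ *good* if:

- $m<\ell\le n-m$;
- the blocks ending at $\ell-1$, $\ell$ and $\ell+m$ have injective block maps with condition number at most $\ln n$;
- $p(\operatorname{range}A_\ell)\le\ln n$.

The expected fraction of cuts that are not good tends to zero. By Markov's inequality there is $\beta=\beta_n\to0$, with $\beta\ge1/\ln n$, such that with high probability $x\ne0$ and all but $\beta n$ of the cuts $1,\dots,n$ are good. This event defines $\mathcal G$.

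For a nonzero matrix $T$ with $s$ columns and rows $t_h$, we have
$$\sum_{i_1,\dots,i_m}\|TA_{k+1}^{i_1}\cdots A_{k+m}^{i_m}v\|^2=\sum_h\|\Gamma(vt_h)\|^2 .$$
So the matrix obtained by stacking these products has condition number at most that of $\Gamma$. The same holds for multiplication on the right.

Let $E_\ell$ be the matrix with rows $b_L^\top A_1^{i_1}\cdots A_\ell^{i_\ell}$. At a good cut of a nonzero chain, the preceding observation gives two facts.

- **(G1)** $E_{\ell-1}$ has rank $s$ and condition number at most $\ln n$.
- **(G2)** If $T$ acts on the first $\ell-m$ sites and $y=(T\otimes\mathbf I)x\ne0$, the unfolding of $y$ at cut $\ell$ has rank $s$. Its $s$-th singular value is at least $\|y\|/(\sqrt s\ln^2n)$.

For (G2), note that the unfolding is the product of two factors of rank $s$, each with condition number at most $\ln n$.

### C. Overlap forces agreement at almost every cut

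Fix $x\in\mathcal G$, normalized to unit length, and $\eta\in(0,1)$. Suppose that
$$\vartheta:=\sqrt{\frac{sm\ln(1/\eta)}{\beta n}}\,\ln^2n<1 .$$
Given a flag, let $\Sigma_\ell$ be the left support of $\Pi_{\ell-m}x$ at cut $\ell$. Call $\ell$ *locked* if it is good for $x$, $\Pi_{\ell-m}x\ne0$, and $V_\ell$ is within $\vartheta$ of $\Sigma_\ell$.

The space $\Sigma_\ell$ depends only on $x$ and $V_{\ell-m}$. Hence, given $V_0,\dots,V_{\ell-1}$, the choices of $V_\ell$ that lock $\ell$ form a set of diameter at most $2\vartheta$.

**Lemma 3.** *If $\|\Pi_nx\|^2\ge\eta$, then all but $(m+1)\beta n$ cuts are locked.*

*Proof.* The numbers $t_\ell=\ln(\|\Pi_{\ell-1}x\|^2/\|\Pi_\ell x\|^2)$ are nonnegative and sum to at most $\ln(1/\eta)$. So at most $\beta n$ of them exceed $t=\ln(1/\eta)/(\beta n)$. Therefore all but $(m+1)\beta n$ cuts $\ell$ are good and satisfy $t_{\ell-m+1},\dots,t_\ell\le t$.

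For such a cut, put $y=\Pi_{\ell-m}x$. Then
$$\|(\mathbf I-\Pi_\ell)y\|^2=\|y\|^2-\|\Pi_\ell x\|^2\le mt\|y\|^2 .$$
By (G2), $\dim\Sigma_\ell=s$ and $\|(\mathbf I-P_{V_\ell})P_{\Sigma_\ell}\|\le\vartheta<1$. This forces $\dim V_\ell=s$, so $\ell$ is locked. ∎

### D. Proofs of parts 2 and 3

For part 2, take $\eta=1/\ln n$, so that $\vartheta/\zeta\le C\ln^4n$. The flag of a net point $u$ has $\|\Pi_nx\|^2=F(x,u)$. Choose the set of locked cuts, and then choose the subspaces in order. By Lemma 3, the number of flags with $F(x,u)\ge\eta$ is at most
$$2^n\,(C\ln^4n)^{\kappa n}\,(C/\zeta)^{\kappa(m+1)\beta n}=e^{o(H)}.$$

For part 3, first let the center be a regular chain $x_0$, and take $\eta=e^{-3n^a}$. Then $\vartheta=n^{-(1-a)/2+o(1)}$. The random chain $x$ defines the flag
$$V_\ell=\operatorname{range}E_\ell=(E_{\ell-1}\otimes\mathbf I)\operatorname{range}A_\ell,$$
and $x\in V_n$. Let $\mathcal K_\ell$ be the event that $\ell$ is locked relative to $x_0$, that $E_{\ell-1}$ satisfies (G1), and that $p(\operatorname{range}A_\ell)\le\ln n$. This event depends only on $A_1,\dots,A_\ell$.

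Pulling subspaces back through an injective map increases their gap by at most its condition number. Given the earlier cores, $\mathcal K_\ell$ therefore confines $\operatorname{range}A_\ell$ to a set of diameter at most $2\vartheta\ln n$ on which $p\le\ln n$. Hence
$$\mathbb P(\mathcal K_\ell\mid A_1,\dots,A_{\ell-1})\le(C\vartheta\ln n)^\kappa\ln n=n^{-(1-a)\kappa/2+o(1)}.$$
If $x\in\mathcal G$ and $F(x_0,x)\ge\eta$, Lemma 3 shows that at least $(1-(m+2)\beta)n$ of these events occur. Summing over at most $2^n$ sets of cuts gives
$$\pi\{x\in\mathcal G:F(x_0,x)\ge e^{-3n^a}\}\le e^{-(1-a-o(1))H}.\tag{3}$$

Now let $\xi$ be any unit vector, and put $\eta_0=e^{-n^a}$. Suppose the normalized regular chains $x_1,\dots,x_k$ have overlap at least $\eta_0$ with $\xi$ and pairwise overlaps below $\eta_0^3$. After aligning their phases with $\xi$,
$$k^2\eta_0\le\Big\|\sum_ix_i\Big\|^2\le k+k^2\eta_0^{3/2}.$$
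Thus $k\le2/\eta_0=e^{o(H)}$. Take a maximal such family. Every regular $x$ with $F(\xi,x)\ge\eta_0$ has overlap at least $\eta_0^3$ with one of its members. Applying (3) to each member proves part 3. ∎

## Appendix B. Proof of Theorem 3

Fix $X$ with $\|X\|_F=1$, and put $X^\circ=X-(\operatorname{tr}X)\mathbf I/D$. Write a standard complex Gaussian vector as $g=\|g\|\phi$. Then $z_X(\phi)=\mathbb E[g^\dagger X^\circ g\mid\phi]$. Jensen's inequality, and $-\ln(1-t)\le t+t^2$ for $|t|\le\frac12$, give
$$\mathbb Ee^{\pm z_X/2}\le\det(\mathbf I\mp X^\circ/2)^{-1}\le e^{1/4}.$$
Hence $\mathbb P(|z_X|>t)\le3e^{-t/2}$. Also, $\mathbb Ez_X^2=\frac D{D+1}\|X^\circ\|_F^2$.

For a unitary $U$ with columns $\phi_k$, let $\Phi(U)=\frac1D\sum_k\min(z_X(\phi_k)^2,n^6)$. By the tail bound, $|\mathbb E\Phi-\|X^\circ\|_F^2|\le2/D$. Furthermore,
$$|\Phi(U)-\Phi(U')|\le2n^3\|U^\dagger XU-U'^\dagger XU'\|_1\le4n^3\|U-U'\|_F.$$
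By Lemma 7, $|\Phi-\mathbb E\Phi|\le D^{-1/4}$ except with probability $2\exp(-\sqrt D/(192n^6))$.

Take a union bound over the $Q$ bases, their columns, and the $e^{O(n^2)}$ points of the net in Lemma 2 with $\zeta=D^{-4}$. Except with probability $e^{O(n^2)-n^3/2}$, every net point satisfies
$$\max|z_X|\le n^3,\qquad\big|\operatorname{Av}z_X^2-\|X^\circ\|_F^2\big|\le2D^{-1/4}.$$
Since $|z_Y|\le D\|Y\|_F$ for all Hermitian $Y$, passing from the net to an arbitrary unit $X\in\mathbb X_r$ changes these quantities by $O(\sqrt nD^{-2})$. ∎

## Appendix C. Proof of Lemma 1

Let $\pi_{\mathcal B}$ be the conditioned law. By Theorem 2(3),
$$\varepsilon_n:=e^{(1-2a)H}\sup_\xi\pi_{\mathcal B}\{x:F(\xi,x)\ge e^{-n^a}\}\le e^{n-(a-o(1))H}\to0 .$$
Put $Z=\int L_x\mathbf 1_{\mathcal E_x}\,d\pi_{\mathcal B}(x)$, so that $\mathbb E_0Z\to1$.

In $\mathbb E_0Z^2$, pairs with overlap below $e^{-n^a}$ contribute at most $1+o(1)$. For every other pair the integrand is at most $e^{(1-2a)H}\mathbb E_0L_x=e^{(1-2a)H}$, so those pairs contribute at most $\varepsilon_n$. Hence $Z\to1$ in $L^2(P_0)$. The difference $\int L_x\,d\pi_{\mathcal B}-Z$ is nonnegative and has mean $o(1)$. This proves the total variation claim.

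For any estimator, a change of measure gives
$$\mathbb P\big(F(\hat x,x)\ge e^{-n^a}\big)\le o(1)+\mathbb E_0\int L_x\mathbf 1_{\mathcal E_x}\mathbf 1\{F(\hat x,x)\ge e^{-n^a}\}\,d\pi_{\mathcal B}\le o(1)+\varepsilon_n.\qquad∎$$

## Appendix D. Proof of Theorem 4

Here $N=O(n\ln n)$. We abbreviate $\mathcal I(\lambda)$, $\mathcal J(\lambda)$, $P_{\rho_\psi}$ and $L_{\rho_u}$ to $\mathcal I$, $\mathcal J$, $P_\psi$ and $L_u$. Put $y_j(u)=D|v_j^\dagger u|^2$, so that $L_u=\prod_jf(y_j(u))$.

### A. Reduction to independent samples

Let $\mathcal C$ be the event that no basis returns the same outcome twice. Two outcomes from one basis agree with probability $(1+\operatorname{tr}\rho^2)/(D+1)$. So $P_\rho(\mathcal C)\ge1-N^2/D$ for every $\rho$.

**Lemma 4.** *Let $V\subset\mathbb C^D$ have dimension $k\le3$, and put $G=(\sqrt DP_Vv_j)_{j\le N}$. Under $P_0$ restricted to $\mathcal C$, the density of $G$ relative to the standard complex Gaussian law is at most $1+o(1)$ everywhere. It equals $1+o(1)$ uniformly on $\{\|G\|_F^2\le n^2\}$.*

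*Proof.* Under $P_0$ the outcome labels are independent of the bases. On $\mathcal C$, each basis therefore contributes an independent $k\times M$ corner of a Haar unitary. Let $t_1,\dots,t_k$ be the squared singular values of the rescaled corner, padded with zeros. By Lemma 8, its relative density is
$$\big(1-O(M^2/D)\big)\prod_{i\le k}(1-t_i/D)_+^{D-M-k}e^{t_i}.$$
Each factor in the product is largest at $t_i=M+k$, where it is at most $e^{(M+k)^2/D}$. It is at least $e^{-t_i^2/D}$ for $t_i\le n^2$. Multiplying over the $Q\le N$ bases proves the claim. ∎

Let $g$ be standard complex Gaussian, let $u$ be a unit vector, and put $F=F(u,\psi)$. Then
$$\mathbb E\big[\,|g^\dagger\psi|^2\;\big|\;|g^\dagger u|^2=t\,\big]=1-F+Ft.$$
Multiplying the density in Lemma 4 by $L_\psi$ gives the following comparison.

**(∗)** Under $P_\psi$, any event concerning $(y_j(u))_j$, intersected with $\mathcal C$, has probability at most $1+o(1)$ times its probability for i.i.d. variables with density $(1-\lambda F+\lambda Ft)e^{-t}$ on $[0,\infty)$.

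Write $\langle h\rangle_F$ for the mean of $h$ under this density. It is affine in $F$, and
$$\langle t\rangle_F=1+\lambda F,\qquad\langle f\rangle_F=1+\lambda^2F,\qquad\langle\ln f\rangle_1=\mathcal I .$$

### B. The lower bound

Choose $a>0$ with $\alpha\mathcal I<1-2a$, and put $\mathcal E_\psi=\mathcal C\cap\{\ln L_\psi\le(1-2a)H\}$. In the i.i.d. model, $\ln L_\psi$ has mean $N\mathcal I$ and variance $O(N)$. So (∗) and Chebyshev's inequality give $P_\psi(\mathcal E_\psi)\to1$.

By Lemma 4,
$$\mathbb E_0[L_\psi L_u\mathbf 1_{\mathcal C}]\le(1+o(1))\big(1+\lambda^2F(u,\psi)\big)^N,$$
which is $1+o(1)$ when $F(u,\psi)<e^{-n^a}$. Lemma 1 with $\mathcal B=\mathcal G$ proves part 1.

### C. Uniform bounds on scores

From now on $\alpha>0$. Put $S_h(u)=\frac1N\sum_jh(y_j(u))$.

**Lemma 5.** *Take either $h(t)=t$ and $\theta\in(0,1)$, or $h=\ln(\tau+f)$ with $\tau>0$ and $\theta=1$. Let $\psi\in\mathbb T_\chi$ be a unit vector. With high probability, all unit $u\in\mathbb T_\chi$ satisfy*
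$$S_h(u)\le\theta^{-1}\big(1/\alpha+\ln\langle e^{\theta h}\rangle_F\big)+o(1),\qquad F=F(u,\psi).\tag{4}$$
*If $\psi$ is regular and $c>0$ is fixed, then with high probability all such $u$ with $F\ge c$ also satisfy*
$$S_h(u)\le\langle h\rangle_F+o(1).\tag{5}$$
*Both statements are uniform in $\psi$.*

*Proof.* Work on $\mathcal C$. By (∗) and Markov's inequality, for fixed $u$ and $b>0$,
$$S_h(u)\le\theta^{-1}\big(b+\ln\langle e^{\theta h}\rangle_F\big)\tag{6}$$
except with probability $2e^{-Nb}$. For any fixed $b>1/\alpha$, Theorem 2(1) permits a union bound over $\mathcal N$. This gives (4) on the net.

If $\psi$ is regular, Theorem 2(2) permits any fixed $b>0$ on the net points with $F\ge1/\ln n$. Apply (6) to these points with a small $\theta$ and $b=\theta^2$. As $\theta\downarrow0$, its right side tends to $\langle h\rangle_F$ uniformly in $F$. This gives (5) on those points.

To leave the net, note that $\langle e^{t/2}\rangle_F\le4$. Apply (6) with $h(t)=t$, $\theta=\frac12$ and a large constant $b$ to the $e^{O(N)}$ points given by Lemma 2(b) for $\mathbb T_{2\chi}$. With high probability,
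$$\frac1N\sum_jy_j(e)\le C\|e\|^2\qquad\text{for all }e\in\mathbb T_{2\chi}.$$
Both choices of $h$ satisfy $|h(t_1^2)-h(t_2^2)|\le C(1+t_1+t_2)|t_1-t_2|$ for $t_1,t_2\ge0$. By Cauchy–Schwarz, $|S_h(u)-S_h(u')|\le C\|u-u'\|$ for unit $u,u'\in\mathbb T_\chi$. The right sides of (4) and (5) are uniformly continuous in $F$, so Theorem 2(1) finishes the proof. ∎

### D. Maximum likelihood

By (∗), $N^{-1}\ln L_\psi\to\mathcal I$ in probability. With $h=\ln(\tau+f)$, we therefore have $S_h(\hat u_{\rm ML})\ge\mathcal I-o(1)$. Put $F=F(\hat u_{\rm ML},\psi)$. Then (4) gives
$$\mathcal I\le1/\alpha+\tau+\lambda^2F+o(1).$$
For small $\tau$ this yields $F\ge\frac12(\mathcal I-1/\alpha)$, for every $\psi$.

Next, $\langle h\rangle_0\le\ln(1+\tau)\le\tau$ by Jensen's inequality. Also $\langle h\rangle_1\le\mathcal I+\tau$, because $f\ln(1+\tau/f)\le\tau$. Hence $\langle h\rangle_F\le F\mathcal I+\tau$. For regular $\psi$, (5) gives $\mathcal I\le F\mathcal I+\tau+o(1)$. Since $\tau$ is arbitrary, part 2 follows.

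### E. Least squares

Write $S=S_h$ for $h(t)=t$. Since $uu^\dagger\in\mathbb X_{\chi^2}$, equation (1) and Theorem 3 give
$$\mathcal R(\rho_u)=\text{const}-2\lambda S(u)+o(1)$$
uniformly in $u$. So $\hat u_{\rm LS}$ maximizes $S$ up to $o(1)$. Also, $S(\psi)\to1+\lambda$ in probability.

Suppose $\alpha\mathcal J>1$, and take $\theta=\lambda/(1+\lambda)$. At $F=0$ the right side of (4) tends to
$$\theta^{-1}\big(1/\alpha+\ln(1+\lambda)\big)<1+\lambda.$$
By continuity, $F(\hat u_{\rm LS},\psi)\ge c$ for some $c>0$. Then (5) gives $1+\lambda\le1+\lambda F+o(1)$, so $F\to1$.

Suppose $\alpha\mathcal J<1$. Choose $\mu>1+\lambda$ and $a>0$ with $\alpha(\mu-1-\ln\mu)<1-2a$. Put $K=\lceil e^{(1-2a)H}\rceil$. By Theorem 2(3), the regular chains having overlap at least $e^{-n^a}$ with any of $K$ given vectors have total measure $o(1)$. We can therefore choose greedily $K$ unit vectors in $\mathbb T_\chi$ whose overlaps with $\psi$ and with each other are below $e^{-n^a}$. For each of them, define
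$$\mathcal D_u=\mathcal C\cap\{S(\psi)\le3,\ \mu\le S(u)\le\mu+1\}.$$

For distinct $u,u'$ in this family, the Gram matrix of $(\psi,u,u')$ is $\mathbf I+O(e^{-n^a/2})$. On $\mathcal D_u\cap\mathcal D_{u'}$, the matrix $G$ for their span has $\|G\|_F^2=O(N)$. By Lemma 4, the $P_0$-density of the amplitudes along $\psi,u,u'$ is there $1+o(1)$ times that of independent standard Gaussians. The same holds for $(\psi,u)$ on $\mathcal D_u$.

The factor $L_\psi$ involves only the amplitudes along $\psi$. Under the Gaussian law tilted by this factor, $S(\psi)\le3$ with high probability. Thus, uniformly over the family,
$$P_\psi(\mathcal D_u)=(1+o(1))p_\star,\qquad P_\psi(\mathcal D_u\cap\mathcal D_{u'})=(1+o(1))p_\star^2 .$$
Here $p_\star$ is the probability that the mean of $N$ standard exponential variables lies in $[\mu,\mu+1]$. The gamma density and Stirling's formula give $p_\star=e^{-N(\mu-1-\ln\mu+o(1))}$, so $Kp_\star\to\infty$.

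By Chebyshev's inequality, some $\mathcal D_u$ occurs with high probability. Then $S(\hat u_{\rm LS})\ge\mu-o(1)$. Since $\mu>1+\lambda$, inequality (5) excludes $F(\hat u_{\rm LS},\psi)\ge c$ for every fixed $c>0$. This proves part 3. ∎

## Appendix E. Proof of Theorem 5

### A. The ensemble

**Lemma 6.** *A random MPDO is a real random chain with $(q,s)=(d^2,r)$, and $\operatorname{tr}\rho^2\le e^{-cn}$ with high probability.*

*Proof.* Take an orthonormal Hermitian basis $\sigma_1=\mathbf I/\sqrt d,\sigma_2,\dots,\sigma_q$ for the qudit. Write a channel as $\Lambda(B)=\sum_iA^i(B)\otimes\sigma_i$, where the $A^i$ act on the $r$-dimensional real space of memory observables. Then $\rho$ has the form in Definition 1, with $b_L$ the trace functional and $b_R$ the initial state.

Trace preservation reads $\sqrt d\,b_L^\top A^1=b_L^\top$, which constrains only $A^1$. The channels have nonempty interior in this affine space, since the channel with maximally mixed output is an interior point. The matrix $A^1$ is almost surely invertible, because its determinant is a polynomial that is nonzero at $\mathbf I/\sqrt d$.

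Given $A^1$, the remaining matrices have a density. So do the affine coordinates $(A^i(A^1)^{-1})_{i\ge2}$ of the range. This verifies Definition 1.

Almost surely each $\Lambda_\ell$ is an interior point. It is then the composition of another channel with depolarizing noise of some strength $\nu_\ell>0$ on the emitted qudit. The $\nu_\ell$ can be chosen i.i.d.

Hence $\rho$ is an average of states that are maximally mixed on a random set $T$ of sites. The set contains each $\ell$ independently with probability $\nu_\ell$. Such a state has spectral norm at most $d^{-|T|}$, so
$$\operatorname{tr}\rho^2\le\|\rho\|\le\prod_\ell(1-\nu_\ell+\nu_\ell/d)\le e^{-\sum_\ell\nu_\ell/2}.$$
The law of large numbers finishes the proof. ∎

We may therefore assume that $\varrho:=\|\rho\|_F\le n^{-7/2}$. Note that $N^\star(\rho)=2H/\varrho^2$. Let $\Omega$ be the event of Theorem 3 for $\mathbb X_{2r}$. On $\Omega$ we have $\max|z_\rho|=o(1)$.

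### B. The lower bound

Let $\mathcal B\subset\mathcal G$ have measure at least $e^{-n}$ and consist of such states with $N\varrho^2\le2(1-\delta)H$. Put $a=\delta/4$ and
$$\mathcal E_\rho=\Omega\cap\{\ln L_\rho\le(1-\delta/2)H\}.$$
Given bases in $\Omega$, and using $\operatorname{Av}z_\rho=0$, the mean of $\ln L_\rho$ under $P_\rho$ is
$$N\operatorname{Av}\big[(1+z_\rho)\ln(1+z_\rho)\big]=(\tfrac12+o(1))N\operatorname{Av}z_\rho^2\le(1-\delta+o(1))H .$$
Its variance is at most $N\operatorname{Av}[(1+z_\rho)\ln^2(1+z_\rho)]=O(H)$. Hence $P_\rho(\mathcal E_\rho)\to1$.

For $\rho,\rho'\in\mathcal B$,
$$\mathbb E_0[L_\rho L_{\rho'}\mid\text{bases}]=\prod_i\Big(1+\frac1D\sum_k(z_\rho z_{\rho'})(\phi_{i,k})\Big)^M\le e^{N\operatorname{Av}(z_\rho z_{\rho'})}.$$
On $\Omega$, polarization in Theorem 3 bounds the exponent by $2H(\sqrt{F(\rho,\rho')}+D^{-1/5})$. This is $o(1)$ if $F(\rho,\rho')<e^{-n^a}$. So Lemma 1 applies to every such $\mathcal B$.

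For part 1, take $\mathcal B$ to be all regular states with $\varrho\le n^{-7/2}$ and $N\le(1-\delta)N^\star(\rho)$. If its measure is below $e^{-n}$, the first claim is immediate and the second does not apply.

### C. Least squares

Suppose $N\ge(1+\delta)N^\star(\rho)$, and condition on bases in $\Omega$. Define
$$W(X)=\frac1N\sum_jz_X(v_j)-\operatorname{Av}(w_\rho z_X),\qquad\omega=\sqrt{2H/N}\le\frac{\varrho}{\sqrt{1+\delta}}.$$
Let $\Delta=\hat\rho_{\rm LS}-\rho$. By (1), $\mathcal R(\hat\rho_{\rm LS})-\mathcal R(\rho)=\operatorname{Av}w_\Delta^2-2W(\Delta)$. The left side is nonpositive, so (2) gives
$$(1-o(1))\|\Delta\|_F^2\le2W(\hat\rho_{\rm LS})-2W(\rho).\tag{7}$$

For a fixed unit $X\in\mathbb X_{2r}$, $NW(X)$ is a sum of independent centered terms bounded by $4n^3$. Their total variance is at most $N\operatorname{Av}(w_\rho z_X^2)\le(1+o(1))N$. Since $n^3\omega\to0$, Lemma 9 gives, for each fixed $t>0$,
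$$\mathbb P(|W(X)|>t\omega)\le2e^{-(1-o(1))t^2H}.$$

Union bounds now give the following with high probability. The first statement uses Lemma 2(b). The last two use Theorem 2(1) and 2(2), with the first statement controlling the error in passing from the net.

- $|W(X)|\le C\omega\|X\|_F$ on $\mathbb X_{2r}$.
- $|W(\rho)|=o(\omega\varrho)$.
- $|W(X)|\le(1+o(1))\omega\|X\|_F$ on $\mathbb X_r$.
- If $\rho$ is regular and $c>0$ is fixed, $|W(X)|\le o(\omega)\|X\|_F$ for all $X\in\mathbb X_r$ with $F(X,\rho)\ge c$.

Put $\hat\varrho=\|\hat\rho_{\rm LS}\|_F$ and $F=F(\hat\rho_{\rm LS},\rho)$. The second and third statements turn (7) into
$$(1-o(1))(\hat\varrho^2+\varrho^2)\le2\hat\varrho\varrho\,\big(\sqrt F+\omega/\varrho\big).$$
Since $2\hat\varrho\varrho\le\hat\varrho^2+\varrho^2$, we obtain $\sqrt F\ge1-(1+\delta)^{-1/2}-o(1)$. This is part 3.

For regular $\rho$, the fourth statement now applies to $\hat\rho_{\rm LS}$. Then (7) gives $\|\Delta\|_F^2\le o(\varrho)(\|\Delta\|_F+2\varrho)$, so $\|\Delta\|_F=o(\varrho)$. All estimates are uniform in $\rho$, which proves part 2. ∎

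## Appendix F. Proof of Corollary 1

For part 1, take $\chi=\lfloor\sqrt{r-1}\rfloor$ and $\lambda\in(\epsilon,1]$, so that $\rho_\psi\in\mathbb X_r$. We may assume that the estimate $\hat\rho$ is Hermitian. Put $Y=\hat\rho-(1-\lambda)\mathbf I/D$ and $c=\lambda-\epsilon$.

When the estimator succeeds, $\|Y\|_F\le2$ and $\psi^\dagger Y\psi\ge c$. At most $16/c^2$ eigenvalues of $Y$ exceed $c/2$, and $\psi$ has squared projection at least $c/4$ onto the span of their eigenvectors. So one of a bounded number of leading eigenvectors has overlap with $\psi$ bounded away from zero.

Each of these eigenvectors is an estimator. Theorem 4(1), applied along subsequences, gives $\liminf N\mathcal I(\lambda)/H\ge1$. Now let $\lambda\downarrow\epsilon$. The bound $\mathcal I(\epsilon)\le\epsilon^2$ follows from $\ln f\le f-1$.

For part 2, Lemma 6 places $\|\rho\|_F$ in $[D^{-1/2},e^{-cn}]$ with high probability. Cover this range by $O(n^2)$ intervals of the form $[t,(1+1/n)t]$. For one of them, the regular states with norm in the interval form a set $\mathcal B$ of measure at least $c'/n^2$.

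Set $\epsilon_n=(1-1/n)t$. On $\mathcal B$, error at most $\epsilon_n$ implies $F(\hat\rho,\rho)\ge1/n$. If $N\le(1-2\delta)2H/\epsilon_n^2$ for a fixed $\delta>0$ and infinitely many $n$, this contradicts Appendix E-B. ∎

## Appendix G. Auxiliary Materials

**Lemma 7** ([13, Corollary 17]). *If $U$ is a Haar unitary of size $D$ and $\Phi$ is real valued and $L$-Lipschitz in the Frobenius norm, then $\mathbb P(|\Phi(U)-\mathbb E\Phi|\ge t)\le2e^{-Dt^2/(12L^2)}$.*

**Lemma 8** (see [14]). *For $D\ge M+k$, a $k\times M$ corner $Z$ of a Haar unitary of size $D$ has density*
$$\pi^{-kM}\prod_{j=1}^k\frac{(D-j)!}{(D-M-j)!}\,\det(\mathbf I-ZZ^\dagger)^{D-M-k}\qquad\text{on }\{\|Z\|<1\}.$$

**Lemma 9** (Bernstein's inequality). *A sum of independent centered variables, each bounded by $b$ and with total variance at most $v$, exceeds $t$ in absolute value with probability at most $2\exp\big(-t^2/(2v+2bt/3)\big)$.*
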